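\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\DeclareMathOperator{\Rect}{Rect}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\seeproof}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

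\title{Conformal Rectangles with Exact Per-Target Error Shares:\\
A Multivariate Robbins Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

%% ==========================================================================
\begin{abstract}
With one target, conformal calibration returns an order statistic. For
continuous residuals its coverage is exact and its calibration-conditional
coverage has a Beta law, and Robbins showed that a distribution-free law
characterises order statistics. We extend these three facts to prediction
rectangles for $d$ targets. Each miss is charged to the target with the
largest ratio of residual to half-width, which divides the miscoverage into
$d$ \emph{shares}. Suppose that the residuals are i.i.d.\ with a density, and
that the desired shares and coverage are positive multiples of $1/(n+1)$,
where $n$ is the calibration size. We show that the \emph{assignment
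rectangle}, whose half-widths are ratios of optimal assignment values, has
exactly these shares. It needs no calibration split, does not depend on the
units of the targets, and is computable in polynomial time. Its conditional
coverage and conditional shares are jointly Dirichlet. It is also unique: up
to null sets, no other deterministic symmetric rule has the same shares for
every density. Moreover, any rule whose conditional shares have a
distribution-free law becomes, once the data are shuffled, a data-independent
mixture of assignment rectangles. Uniqueness concerns the shares, as exact
joint coverage alone does not determine a rule. The same arguments show that
the cells of full conformal prediction with optimal transport ranks are
statistically equivalent blocks in every dimension.
\end{abstract}

%% ==========================================================================
\section{Introduction}
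\label{sec:intro}
%% ==========================================================================

When a model predicts several quantities at once, the easiest way to report
its uncertainty is one interval per target, with a guarantee that all the
intervals hold together. Such a rectangle has $d$ half-widths. A coverage
requirement is a single constraint, so the shape of the rectangle has to be
settled in some other way, preferably from the data.

For $d=1$ there is no shape to choose, and the theory is complete. Split
conformal prediction \citep{vovk2005} returns an order statistic of the
calibration residuals. For continuous i.i.d.\ residuals its coverage is known
exactly, and its coverage given the calibration set has a Beta law
\citep{wilks1941}. \citet{robbins1944} proved the converse: among continuous
symmetric functions of the sample, only order statistics have a coverage whose
law is distribution-free.

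For $d\ge2$ there are many constructions. Max aggregation is exact, but its
shape depends on the units of the targets. The rectangle of \citet{wald1943}
is exact and unit-free, but treats the targets in an arbitrary order.
Copula-based rectangles \citep{messoudi2021} have no finite-sample guarantee,
and the point-prediction method of \citet{sampson2024} spends part of the
calibration set on the shape. \citet{fan2025} and \citet{rousseau2026} avoid
the split by normalising the residuals transductively. The exact conformal
region is then generally not a rectangle, and it is replaced by a larger
rectangle or by a union of up to $2^d$ of them. This leaves two questions. Can
the normalisation be chosen so that the exact region is itself a rectangle? Is
any rectangle singled out by its guarantees, as the order statistic is for
$d=1$?

We answer both by keeping one more piece of information from the scaling score
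$\max_k e^{(k)}/h^{(k)}$ of \citet{rousseau2026}, namely the target that
attains the maximum. Charging each miss to this target divides the miscoverage
$\alpha$ into shares $\alpha_1,\ldots,\alpha_d$. Unlike marginal error rates,
the shares add up to $\alpha$ under any dependence between the targets.
Prescribing them gives $d$ constraints for $d$ half-widths.

Our results are as follows. They assume i.i.d.\ residuals with a density. The
first two also assume that $1-\alpha,\alpha_1,\ldots,\alpha_d$ are positive
multiples of $1/(n+1)$, where $n$ is the calibration size.
\begin{enumerate}
\item \emph{An exact rectangle and its law.} The assignment rectangle has
exactly the prescribed shares, and its conditional coverage and shares are
jointly Dirichlet (Theorem~\ref{thm:dirichlet}). Up to null sets, it is the
exact scaling-score region for an explicit base vector
(Proposition~\ref{prop:structure}).
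\item \emph{Uniqueness.} A deterministic symmetric rule with these shares
under every density equals the assignment rectangle almost everywhere
(Theorem~\ref{thm:unique}). No continuity, monotonicity or equivariance is
assumed.
\item \emph{Classification.} A rule that may randomise or split the data has
conditional shares with a distribution-free law if and only if, after
shuffling the data, it is a fixed mixture of assignment rectangles
(Theorem~\ref{thm:robbins}).
\item \emph{Other cells.} The Dirichlet law and the classification extend to
other ways of charging a miss, to two-sided rectangles, and to optimal
transport ranks (Section~\ref{sec:general}).
\end{enumerate}

Two limits should be kept in mind. We classify rules with distribution-free
shares, not all rules with exact joint coverage. Also, bounded rectangles with
exact shares require $n+1\ge d/\alpha$ (Corollary~\ref{cor:price}), whereas
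the method of \citet{rousseau2026} remains available below that size.

Section~\ref{sec:background} discusses earlier work and
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:method} constructs
the assignment rectangle, Section~\ref{sec:unique} characterises it, and
Section~\ref{sec:general} treats other cells. Section~\ref{sec:conclusion}
lists open questions. All proofs are in Appendix~\ref{app:proofs}.

%% ==========================================================================
\section{Background and Related Work}
\label{sec:background}
%% ==========================================================================

\subsection{Distribution-free tolerance regions}

The $n$ points of a continuous univariate sample cut the line into $n+1$
intervals, whose probabilities are uniformly distributed on the simplex.
Random partitions with this property are called \emph{statistically equivalent
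blocks}. \citet{wald1943}, \citet{tukey1947} and \citet{fraser1951} built
multivariate ones by cutting off one block at a time. \citet{campi2008}
obtained a Beta law for fully supported convex scenario programs by counting
support sets and matching moments, and our proof of
Theorem~\ref{thm:dirichlet} follows that strategy. We know of no earlier
multivariate counterpart of the converse of \citet{robbins1944}.

\subsection{Multi-target regions from one calibration set}

\citet{fan2025} standardise each target by the mean and standard deviation of
the pooled calibration and test residuals. \citet{rousseau2026} divide by a
base vector of pooled marginal quantiles, and leave the data-driven choice of
the quantile level open. In both methods, each target is normalised using its
own residuals only. Our base vector uses the joint sample.

\citet{lutzow2026} calibrate several parameters at once by scenario
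optimisation, and control the law of the total miscoverage.
\citet{calafiore2026} allocates risk across outputs by a union bound. Our
object is the exact joint law of the per-target shares.

Optimal transport ranks \citep{hallin2021} are distribution-free.
\citet{ndiaye2025} uses them in full conformal prediction, and shows that the
rank of the test point is constant on the cells of a polyhedral partition. The
marginal validity of our rectangle has the same source. Marginal validity does
not by itself control conditional coverage, which can be poor for full
conformal methods \citep{bian2023}.

\subsection{Assignment problems}

Several of our deterministic tools come from other fields. The logarithms of
our half-widths are the marginal prices of an assignment market
\citep{leonard1983,demange1985}. The associated convex program is a form of
tropical median \citep{comaneci2024}. Condition~\eqref{eq:hall} below is the
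dragon marriage condition of \citet{postnikov2009}, which also appears in rent
division with a secretive roommate \citep{frick2019}. The bijection in
Lemma~\ref{lem:order} is a form of one proved for matching fields by
\citet{loho2020}. The proof of Theorem~\ref{thm:unique} borrows the idea of
replacing agents by identical copies, with which \citet{ashlagi2012}
characterised the Vickrey auction for identical objects; see also
\citet{tierney2019}. In our setting identical copies form a null set, on which
the hypothesis says nothing, and Ramsey's theorem is used to get around this.
We prove the versions of these tools that we need.

%% ==========================================================================
\section{Problem Setup and Notation}
\label{sec:setup}
%% ==========================================================================

A fixed predictor $\hat f$ gives component-wise residuals
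$e_i=|Y_i-\hat f(X_i)|$, which we assume lie in $\R_{++}^d$. The calibration
residuals are $e_1,\ldots,e_n$. We put $N=n+1$, so that $e_N$ is the test
residual. Superscripts denote coordinates, $[d]=\{1,\ldots,d\}$, and $\preceq$
is the component-wise order. ``Almost every'' refers to Lebesgue measure.

Half-widths $h\in\R_{++}^d$ define the rectangle
$\Rect(h)=\{e:e\preceq h\}$, which corresponds to the intervals
$\hat f^{(k)}(X_N)\pm h^{(k)}$. In terms of the scaling score
\[
  \sigma(e;h)=\max_{k\in[d]}\frac{e^{(k)}}{h^{(k)}},
\]
a residual $e$ is missed when $\sigma(e;h)>1$. We add a label $0$ for covered
residuals, with the convention $e^{(0)}=h^{(0)}=1$.

\begin{definition}[Cells and shares]\label{def:cells}
The \emph{label set} of $e$ and the \emph{cells} of $h$ are
\[
  \calL(e;h)=\argmax_{0\le k\le d}\frac{e^{(k)}}{h^{(k)}},
  \qquad
  C_k(h)=\{e:\calL(e;h)=\{k\}\},\quad 0\le k\le d.
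\]
For a residual law $P$, the \emph{share vector} is
$V_P(h)=\bigl(P(C_0(h)),\ldots,P(C_d(h))\bigr)$.
\end{definition}

The cell $C_0(h)$ is the interior of the rectangle, and $C_k(h)$ holds the
misses charged to target $k$. If $P$ has a density, the entries of $V_P(h)$
sum to one and $V_P^{(0)}(h)$ is the coverage. When $h$ is computed from the
calibration set, $V_P(h)$ is a random vector of calibration-conditional
probabilities.

\begin{definition}[Exact and pivotal rules]\label{def:rules}
A \emph{rule} is a Borel map from $(e_1,\ldots,e_n)$, and possibly an
independent random seed, to $h\in\R_{++}^d$. It is \emph{deterministic} if it
uses no seed, and \emph{symmetric} if it ignores the order of the residuals.
Let the residuals be i.i.d.\ with law $P$. The rule is
\begin{itemize}
\item \emph{exact} with shares $\balpha=(\alpha_0,\ldots,\alpha_d)$ if
$\E\,V_P(h)=\balpha$ for every $P$ with a density;
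\item \emph{pivotal} if $V_P(h)$ has the same law for every $P$ with a
density.
\end{itemize}
\end{definition}

Every pivotal rule is exact. An exact rule has joint miscoverage
$\alpha=1-\alpha_0=\alpha_1+\cdots+\alpha_d$.

A \emph{quota} is a vector $r=(r_0,\ldots,r_d)$ of positive integers with sum
$N$. There are $\binom nd$ quotas. We write $m=r_1+\cdots+r_d$ and
$r(A)=\sum_{k\in A}r_k$. The unit vector of label $k$ is $\varepsilon_k$, and
$\one=(1,\ldots,1)$.

%% ==========================================================================
\section{The Assignment Rectangle}
\label{sec:method}
%% ==========================================================================

The $j$-th largest of $n$ positive numbers is the largest product of $j$ of
them divided by the largest product of $j-1$ of them. This description does
not mention sorting, and it extends to vectors. We give the extension in
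Section~\ref{sec:def}, its basic properties in Section~\ref{sec:structure},
and its law in Section~\ref{sec:law}.

\subsection{Definition}
\label{sec:def}

A \emph{labelling} is a map $\tau:[n]\to\{0,\ldots,d\}$. It has \emph{counts}
$a=(a_0,\ldots,a_d)$ if it takes each value $k$ exactly $a_k$ times.

\begin{definition}[Assignment rectangle]\label{def:assignment}
Let $M(a)$ be the maximum of $\prod_{i=1}^n e_i^{(\tau_i)}$ over labellings
with counts $a$. The \emph{assignment rectangle} with quota $r$ has
half-widths
\begin{equation}\label{eq:h}
  h_r^{(k)}=\frac{M(r-\varepsilon_0)}{M(r-\varepsilon_k)},\qquad k\in[d].
\end{equation}
\end{definition}

In the numerator, each target $k$ selects $r_k$ calibration points, no point
is selected twice, and the product of the selected residuals is maximised. In
the denominator, target $k$ selects one point fewer. Each of these $d+1$
problems matches at most $m$ slots to $n$ points, so the Hungarian algorithm
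computes $h_r$ in $O(dm^2n)$ arithmetic operations.

For example, let $d=2$ and $r_1=r_2=1$. Suppose the residuals are $(8,6)$,
$(4,1)$, $(1,2)$ and further points below $(1,1)$. The numerator is
$4\cdot6=24$ and the denominators are $6$ and $8$, so $h_r=(4,3)$. At the same
level, Bonferroni gives $(8,6)$. Wald's rectangle is $(8,2)$ or $(4,6)$,
depending on the order of the targets.

The half-widths are characterised by a counting condition.

\begin{lemma}[Counting condition]\label{lem:hall}
For every calibration sample and every quota $r$, the vector $h_r$ is the
unique $h$ such that
\begin{equation}\label{eq:hall}
  \#\{i\in[n]:\calL(e_i;h)\subseteq A\}\le r(A)-1
  \quad\text{for every nonempty }A\subseteq\{0,\ldots,d\}.
\end{equation}
\end{lemma}
\seeproof{app:construction}

\subsection{Validity and structural properties}
\label{sec:structure}

Let $h_{r,-i}$ be the half-widths computed from $e_1,\ldots,e_N$ with $e_i$
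removed, so that $h_{r,-N}=h_r$. Their geometric mean
\begin{equation}\label{eq:base}
  b^{(k)}=\Bigl(\prod_{i=1}^N h_{r,-i}^{(k)}\Bigr)^{1/N},\qquad k\in[d],
\end{equation}
is symmetric in all $N$ residuals. It can therefore serve as the transductive
base vector in the scaling-score method of \citet{rousseau2026}.

\begin{proposition}[Validity and structure]\label{prop:structure}
Let $r$ be a quota and $\alpha=m/N$.
\begin{enumerate}
\item If $e_1,\ldots,e_N$ are exchangeable, possibly with ties, then
$\Prob(e_N\in\Rect(h_r))\ge1-\alpha$, and $\Prob(e_N\in C_k(h_r))\le r_k/N$
for each $k\in[d]$.
\item The half-width $h_r^{(k)}$ lies between the $m$-th largest and the
$r_k$-th largest of $e_1^{(k)},\ldots,e_n^{(k)}$. In particular, $\Rect(h_r)$
is contained in the Bonferroni rectangle with levels $r_k/N$.
\item The vector $h_r$ minimises the penalised log-volume
\[
  \sum_{k=1}^d r_k\log h^{(k)}+\sum_{i=1}^n\max\{0,\log\sigma(e_i;h)\}.
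\]
\item Let $\hat\lambda$ be the $(N-m)$-th smallest of
$\sigma(e_1;b),\ldots,\sigma(e_n;b)$. For almost every $(e_1,\ldots,e_N)$,
\[
  \sigma(e_N;b)\le\hat\lambda
  \quad\Longleftrightarrow\quad e_N\in\Rect(h_r).
\]
\end{enumerate}
\end{proposition}
\seeproof{app:construction}

Item~4 answers the first question of the introduction. With the base
vector~\eqref{eq:base}, the exact conformal region is a rectangle up to null
sets, so no outer rectangle or staircase is needed. By~\eqref{eq:h}, rescaling
one target rescales its half-width and leaves the others unchanged. If
$r_1=\cdots=r_d$, the order of the targets plays no role.

\subsection{Multivariate order statistics and their law}
\label{sec:law}

On the line, each of $n$ distinct points defines a threshold, and each
division of the other $n-1$ points into a number below and a number above
occurs once. Assignment rectangles behave in the same way, with $d$-subsets in
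place of single points. For $T\subseteq[n]$ with $|T|=d$, let $h_T$ be the
half-widths computed from $(e_i)_{i\in T}$ alone, with quota $\one$.

\begin{lemma}[Order statistics]\label{lem:order}
Let $n\ge d$. For almost every calibration sample, the formula
\[
  r_k(T)=1+\#\{i\notin T:e_i\in C_k(h_T)\},\qquad 0\le k\le d,
\]
defines a bijection from the $d$-subsets of $[n]$ to the quotas. Moreover
$h_T=h_{r(T)}$, and these $\binom nd$ vectors are distinct.
\end{lemma}
\seeproof{app:law}

\begin{theorem}[Dirichlet law]\label{thm:dirichlet}
Let the residuals be i.i.d.\ from a law $P$ with a density. For every quota
$r$,
\[
  V_P(h_r)\sim\Dir(r_0,\ldots,r_d).
\]
Hence $h_r$ is pivotal and exact with shares $r/N$, and its
calibration-conditional coverage has the law $\mathrm{Beta}(N-m,m)$.
\end{theorem}
\seeproof{app:law}

This Beta law is the one obtained by calibrating a fixed score on all $n$
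points. Learning the shape therefore adds no variability to the coverage. The
full Dirichlet law also controls the error in the shape, with no smoothness or
moment condition.

\begin{corollary}[Distance to the population rectangle]\label{cor:shape}
In the setting of Theorem~\ref{thm:dirichlet}, let $\alpha=m/N$. There is an
$h_*$ with $V_P(h_*)=r/N$, and every such $h_*$ satisfies
\[
  \E\,P\bigl(\Rect(h_r)\,\triangle\,\Rect(h_*)\bigr)
  \le\sqrt{\frac{\alpha d}{n+2}}.
\]
\end{corollary}
\seeproof{app:law}

%% ==========================================================================
\section{Characterisation of Exact Rules}
\label{sec:unique}
%% ==========================================================================

\subsection{Deterministic symmetric rules}

For rules that neither randomise nor split the data, the expected shares
already determine the rectangle.

\begin{theorem}[Uniqueness]\label{thm:unique}
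A deterministic symmetric rule $h$ is exact with shares $\balpha$ if and only
if $r=N\balpha$ is a quota and $h=h_r$ for almost every calibration sample.
\end{theorem}
\seeproof{app:unique}

The only regularity assumed is measurability. Independence of units,
containment in the Bonferroni rectangle and the Dirichlet law all follow from
exactness.

\subsection{Randomised and asymmetric rules}

The \emph{shuffled version} of a rule applies it to the calibration residuals
in a uniformly random order. For i.i.d.\ data, shuffling does not change the
law of the output.

\begin{theorem}[Multivariate Robbins theorem]\label{thm:robbins}
A rule is pivotal if and only if $n\ge d$ and there is a probability vector
$(\pi_r)$ on the quotas such that, for almost every calibration sample, the
shuffled rule returns $h_r$ with probability $\pi_r$. The law of its share
vector is then $\sum_r\pi_r\Dir(r)$.
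\end{theorem}
\seeproof{app:robbins}

The weights $\pi_r$ do not depend on the data. The next result gives the
calibration size needed for exact shares, and the cost of randomising or
splitting within the pivotal class.

\begin{corollary}[Sample size and variability]\label{cor:price}
Let $\balpha$ be a probability vector on $\{0,\ldots,d\}$.
\begin{enumerate}
\item An exact rule with shares $\balpha$, possibly randomised, exists if and
only if $N\alpha_k\ge1$ for all $0\le k\le d$. It can then be taken pivotal.
\item For a pivotal rule with shares $\balpha$, let $R$ be a random quota with
law $\pi$. For every $P$ with a density,
\[
  \Cov V_P(h)=\frac{\diag(\balpha)-\balpha\balpha^{\top}}{N+1}
  +\frac{\Cov R}{N(N+1)}.
\]
The second term vanishes if and only if $N\balpha$ is a quota and the rule
almost surely returns $h_{N\balpha}$.
\end{enumerate}
\end{corollary}
\seeproof{app:robbins}

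%% ==========================================================================
\section{Other Families of Cells}
\label{sec:general}
%% ==========================================================================

The ratio $e^{(k)}/h^{(k)}$ is one way to decide which target is charged. Much
of the theory holds for any rule of the following form.

\begin{definition}[Cell family]\label{def:family}
Let $v_1,\ldots,v_K:\R^d\times\R\to\R$ be continuous, with each $v_k(x,\cdot)$
a decreasing bijection of $\R$, and let $v_0=0$. For $p\in\R^K$, put
$p^{(0)}=0$ and
\[
  \calL(x;p)=\argmax_{0\le k\le K}v_k(x,p^{(k)}).
\]
This is a \emph{cell family} if, for every $p$, the set $\calL(x;p)$ is a
singleton for almost every $x$. Cells, shares, rules and quotas are defined as
before, with labels $0,\ldots,K$. We write $\calP$ for the open set of $p$
whose cells are all nonempty.
\end{definition}

The scaling score is the case $K=d$, $x=\log e$, $p=\log h$ and
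$v_k(x,t)=x^{(k)}-t$, for which $\calP=\R^d$. Taking
$v_k(x,t)=\psi_k(x^{(k)}-t)$, with increasing homeomorphisms $\psi_k$ of $\R$
that fix $0$, keeps the rectangle and changes how misses are charged. If $x$
is a signed residual, the $2d$ functions $\pm x^{(k)}-t$ give two-sided
rectangles with one share per face.

\begin{theorem}[General cell families]\label{thm:general}
In any cell family, every sample and quota $r$ determine a unique
$p_r\in\R^K$ satisfying~\eqref{eq:hall}. Lemma~\ref{lem:order} and
Theorem~\ref{thm:dirichlet} hold with $p_r$ and $K$ in place of $h_r$ and $d$.
So does Theorem~\ref{thm:robbins}, for rules with values in $\calP$.
\end{theorem}
\begin{proof}
Appendices~\ref{app:construction}, \ref{app:law} and~\ref{app:robbins} prove
these results for a general cell family.
\end{proof}

For optimal transport, fix distinct reference points $u_0,\ldots,u_n\in\R^d$,
and take $K=n$ and $v_k(x,t)=\langle u_k-u_0,x\rangle-t$. The cells are convex
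polyhedra and form a power diagram. The only quota is $\one$.

\begin{corollary}[Optimal transport blocks]\label{cor:ot}
In this family, let $x_1,\ldots,x_n$ be i.i.d.\ from a law $P$ with a density.
\begin{enumerate}
\item If $x\in C_k(p_\one)$, every least-squares matching of
$x_1,\ldots,x_n,x$ to $u_0,\ldots,u_n$ sends $x$ to $u_k$.
\item The cells of $p_\one$ are statistically equivalent blocks. In
particular, the union of any $j$ cells with prespecified labels,
$1\le j\le n$, has conditional coverage with law $\mathrm{Beta}(j,N-j)$.
\item A deterministic symmetric rule with values in $\R^n$ that is exact with
shares $\one/N$ equals $p_\one$ almost everywhere.
\end{enumerate}
\end{corollary}
\seeproof{app:ot}

Thus full conformal prediction with optimal transport ranks has, in every
dimension, the conditional coverage law of univariate split conformal
prediction.

%% ==========================================================================
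\section{Conclusion}
\label{sec:conclusion}
%% ==========================================================================

Once each miss is charged to a target, prediction rectangles have a theory
parallel to that of order statistics. For i.i.d.\ residuals with a density,
$n$ calibration points define $\binom nd$ assignment rectangles, each with
Dirichlet shares. They are the only deterministic symmetric rules with exact
shares. Up to shuffling, their fixed mixtures are the only pivotal rules.

We do not claim that these rectangles have minimum volume, and we have not
compared them empirically with other methods. Two classification problems
remain open: randomised rules that are exact but not pivotal, and the analogue
of Theorem~\ref{thm:unique} for general cell families and quotas.

%% ==========================================================================
\appendix
\section{Proofs}
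\label{app:proofs}
%% ==========================================================================

We use the notation of Definition~\ref{def:family}, with $x=\log e$,
$p=\log h$ and $x^{(0)}=0$ for the scaling score. A calibration sample is
$X=(x_1,\ldots,x_n)$, a pooled sample is $Z=(x_1,\ldots,x_N)$, and $Z_{-i}$ is
$Z$ without $x_i$. The standard Gaussian law on $\R^d$ is $Q$. We identify a
probability vector on $\{0,\ldots,K\}$ with its last $K$ coordinates, so the
open simplex $\Delta$ is an open subset of $\R^K$.

\subsection{Preliminaries}
\label{app:prelim}

Let $p,q\in\R^K$ and $A=\{k\ge1:q^{(k)}<p^{(k)}\}$. Passing from $p$ to $q$
strictly increases $v_k$ for $k\in A$ and does not increase it for
$k\notin A$. Hence
\begin{equation}\label{eq:mono}
  \calL(x;p)\cap A\ne\varnothing\quad\Longrightarrow\quad
  \calL(x;q)\subseteq A.
\end{equation}

The first lemma is the classical completeness of the unordered sample
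\citep{halmos1946}.

\begin{lemma}\label{lem:complete}
Let $g$ be a bounded symmetric Borel function on $(\R^d)^j$. If
$\int g\,dP^j=0$ for every $P$ with a positive density, then $g=0$ almost
everywhere.
\end{lemma}
\begin{proof}
Take Borel sets $B_1,\ldots,B_j$, and put $\mu=Q+\sum_it_iQ|_{B_i}$ with
$t_i\ge0$. By homogeneity $\int g\,d\mu^j=0$. This integral is a polynomial in
$t$, and its coefficient of $t_1\cdots t_j$ is
$j!\int_{B_1\times\cdots\times B_j}g\,dQ^j$. So $g$ integrates to zero over
every product set.
\end{proof}

\begin{lemma}\label{lem:injective}
If $P$ has a positive density, $V_P$ is a homeomorphism from $\calP$ onto an
open subset of $\Delta$.
\end{lemma}
\begin{proof}
Cells are open, so $V_P$ maps $\calP$ into $\Delta$. It is continuous by
dominated convergence, since ties are null. By invariance of domain, it
remains to prove injectivity.

Let $p\ne q$ in $\calP$. After exchanging them if necessary, the set $A$
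above is nonempty. Put
\[
  g_p(x)=\max_{k\in A}v_k(x,p^{(k)})-\max_{k\notin A}v_k(x,p^{(k)}),
\]
and define $g_q$ in the same way. Both are continuous, and $g_q>g_p$
everywhere. Since $p\in\calP$, the function $g_p$ takes both signs. The set
$\{g_p<0\}$ therefore has a boundary point, at which $g_p=0<g_q$. So the open
set $\{g_p<0<g_q\}$ is nonempty, and
\[
  \sum_{k\in A}V_P^{(k)}(q)=P(g_q>0)>P(g_p>0)=\sum_{k\in A}V_P^{(k)}(p).
  \qedhere
\]
\end{proof}

\subsection{The construction}
\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
The first three steps hold in any cell family.

\emph{Uniqueness.}
Suppose that $p\ne q$ both satisfy~\eqref{eq:hall}. We may assume that
$A=\{k\ge1:q^{(k)}<p^{(k)}\}$ is nonempty. Its complement $A^c$ contains $0$.
By~\eqref{eq:hall} for $p$ and $A^c$, at least $n-(r(A^c)-1)=r(A)$ points have
$\calL(x_i;p)\cap A\ne\varnothing$. By~\eqref{eq:mono}, they all have
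$\calL(x_i;q)\subseteq A$. This contradicts~\eqref{eq:hall} for $q$ and $A$.

\emph{Existence.}
Put $w_k=r_k-1/(K+1)$ for $0\le k\le K$. These numbers are positive and sum to
$n$. Choose $t_-<t_+$ with $v_k(x_i,t_-)>0>v_k(x_i,t_+)$ for all $i$ and all
$k\ge1$. For a row-stochastic $n\times(K+1)$ matrix $g$, let
$z_k(g)=\sum_ig_{ik}-w_k$, so that $\sum_kz_k(g)=0$.

Map each pair $(p,g)$ with $p\in[t_-,t_+]^K$ to the set of pairs $(q,g')$ such
that $q^{(k)}$ is the projection of $p^{(k)}+z_k(g)$ onto $[t_-,t_+]$ for
$k\ge1$, and row $i$ of $g'$ is supported on $\calL(x_i;p)$. This
correspondence acts on a compact convex set, and has a closed graph and
nonempty convex values. Kakutani's theorem gives a fixed point $(p,g)$.

If $z_k>0$ for some $k\ge1$, then $p^{(k)}=t_+$. No label set then contains
$k$, so $z_k=-w_k<0$, a contradiction. Thus $z_k\le0$ for $k\ge1$, and
$z_0\ge0$. Some label set therefore contains $0$, which rules out
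$p^{(k)}=t_-$ for every $k\ge1$, and hence rules out $z_k<0$. So $z=0$, and
for nonempty $A$,
\[
  \#\{i:\calL(x_i;p)\subseteq A\}\le\sum_i\sum_{k\in A}g_{ik}
  =\sum_{k\in A}w_k<r(A).
\]
This is~\eqref{eq:hall}. We denote the solution by $p_r(X)$.

\emph{Measurability.}
The condition $\calL(x;p)\subseteq A$ is open in $(x,p)$, so the pairs $(X,p)$
satisfying~\eqref{eq:hall} form a closed set. Thus $p_r$ has a closed graph
and is Borel. It is symmetric by uniqueness.

\emph{The formula.}
Call a cell family \emph{additive} if $v_k(x,t)=s_k(x)-t$ for $k\ge1$, and put
$s_0=0$. For any finite sample, any $p$ and any labelling $\tau$ with counts
$a$,
\begin{equation}\label{eq:duality}
  \sum_is_{\tau_i}(x_i)\le
  \sum_i\max_{0\le l\le K}\bigl(s_l(x_i)-p^{(l)}\bigr)+\sum_la_lp^{(l)}.
\end{equation}
Equality holds if and only if $\tau_i\in\calL(x_i;p)$ for all $i$. We then say
that $p$ \emph{supports} $\tau$.

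Fix a label $k$, and give each label $l$ a capacity of
$(r-\varepsilon_k)_l$ points. The total capacity is $n$. Take a nonempty set
of calibration points, and let $A$ be the union of their label sets under
$p_r$. By~\eqref{eq:hall} the set has at most $r(A)-1$ points, while $A$ has
capacity at least $r(A)-1$. Hall's marriage theorem gives
\begin{equation}\label{eq:support}
  \text{for every }k,\quad p_r\text{ supports a labelling of }X
  \text{ with counts }r-\varepsilon_k.
\end{equation}
Let $W(a)$ be the maximum of the left side of~\eqref{eq:duality} over
labellings of $X$ with counts $a$. By~\eqref{eq:duality}
and~\eqref{eq:support}, $W(r-\varepsilon_k)+p_r^{(k)}$ does not depend on $k$.
Hence $p_r^{(k)}=W(r-\varepsilon_0)-W(r-\varepsilon_k)$. For the scaling score
$W=\log M$, which gives~\eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:loo}
In an additive family, let $\tau$ maximise $\sum_{i\le N}s_{\tau_i}(x_i)$ over
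labellings of $Z$ with counts $r$. Put $q_i=p_r(Z_{-i})$ and
$\bar q=\frac1N\sum_iq_i$. Then every $q_i$ supports $\tau$. For almost every
$Z$,
\[
  \calL(x_i;q_i)=\calL(x_i;\bar q)=\{\tau_i\}\qquad\text{for all }i\in[N].
\]
\end{lemma}
\begin{proof}
Choose $k\in\calL(x_i;q_i)$. By~\eqref{eq:support}, $q_i$ supports a labelling
of $Z_{-i}$ with counts $r-\varepsilon_k$. Giving $x_i$ the label $k$ extends
it to a supported labelling of $Z$ with counts $r$. So the
bound~\eqref{eq:duality} for $Z$ at $q_i$ is attained. The maximiser $\tau$
attains it too, and is therefore supported by $q_i$.

Since $q_i$ does not depend on $x_i$, the set $\calL(x_i;q_i)$ is a singleton
for almost every $Z$. For $l\ne\tau_i$, the inequality
$s_{\tau_i}(x_i)-q_j^{(\tau_i)}\ge s_l(x_i)-q_j^{(l)}$ then holds for all $j$,
and strictly for $j=i$. Averaging over $j$ gives
$\calL(x_i;\bar q)=\{\tau_i\}$.
\end{proof}

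\begin{proof}[Proof of Proposition~\ref{prop:structure}]
\emph{Item 1.}
By Lemma~\ref{lem:loo}, for every $Z$ and $A$, at most $r(A)$ indices satisfy
$\calL(x_i;q_i)\subseteq A$. Exchangeability gives
$\Prob(\calL(x_N;q_N)\subseteq A)\le r(A)/N$. Take $A=[d]$ and $A=\{k\}$.

\emph{Item 2.}
By~\eqref{eq:support} with counts $r-\varepsilon_0$, at least $r_k$ points have
$k$ in their label set. These satisfy $e_i^{(k)}\ge h_r^{(k)}$.
By~\eqref{eq:hall} with $A=[d]$, at most $m-1$ points satisfy
$e_i^{(k)}>h_r^{(k)}$.

\emph{Item 3.}
The objective is the right side of~\eqref{eq:duality} with
$a=r-\varepsilon_0$. It is at least $W(r-\varepsilon_0)$, with equality at
$p_r$ by~\eqref{eq:support}.

\emph{Item 4.}
We have $\log b=\bar q$. By Lemma~\ref{lem:loo}, for almost every $Z$, the
$N-m$ points with $\tau_i=0$ have $\sigma(e_i;b)<1$, and the others have
$\sigma(e_i;b)>1$. If $\tau_N=0$, only $N-m-1$ calibration scores are below
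$1$, so $\sigma(e_N;b)<1<\hat\lambda$. Otherwise
$\hat\lambda<1<\sigma(e_N;b)$. Finally $\calL(x_N;q_N)=\{\tau_N\}$, so
$\tau_N=0$ if and only if $e_N\in\Rect(h_r)$.
\end{proof}

\subsection{The Dirichlet law}
\label{app:law}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We work in any cell family. For $|T|=K$, let $p_T=p_\one((x_i)_{i\in T})$.
Condition~\eqref{eq:hall} for singletons shows that every point of $T$ has at
least two labels under $p_T$. For almost every $X$, every other point has
exactly one, because $p_T$ does not depend on it. Hence $r(T)$ is a quota.
Also $p_T$ and $X$ determine $T$, so the vectors $p_T$ are distinct.

Let $A$ be a nonempty set of labels. At most $|A|-1$ points of $T$ have their
label set in $A$, and so do exactly $\sum_{k\in A}(r_k(T)-1)$ other points.
Thus $p_T$ satisfies~\eqref{eq:hall} for $X$ and $r(T)$, and uniqueness gives
$p_T=p_{r(T)}(X)$. It follows that $T\mapsto r(T)$ is injective. There are
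$\binom nK$ subsets and $\binom nK$ quotas, so it is a bijection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dirichlet}]
We work in any cell family. Let $\Lambda_0$ be the law of $V_P(p_T)$, which
depends on neither $T$ nor $n$. Given the points of $T$, the vector
$r(T)-\one$ is multinomial with $n-K$ trials and probabilities $V_P(p_T)$. Put
$a=r-\one$, $a!=\prod_{k=0}^Ka_k!$ and $w^a=\prod_{k=0}^Kw_k^{a_k}$. By
Lemma~\ref{lem:order}, for bounded Borel $f$,
\begin{equation}\label{eq:tilt}
\begin{aligned}
  \E f(V_P(p_r))
  &=\sum_T\E\bigl[f(V_P(p_T))\,1\{r(T)=r\}\bigr]\\
  &=\binom nK\frac{(n-K)!}{a!}\int f(w)\,w^a\,\Lambda_0(dw).
\end{aligned}
\end{equation}
This holds for every $n\ge K$ and every quota. Taking $f=1$ gives
\[
  \int w^a\,\Lambda_0(dw)=\frac{K!\,a!}{(K+\sum_ka_k)!}
  \qquad\text{for all }a\in\mathbb{Z}_{\ge0}^{K+1}.
\]
These are the moments of the uniform law on the simplex. Moments determine a
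law on a compact set, so $\Lambda_0$ is uniform. By~\eqref{eq:tilt},
$V_P(p_r)$ has a density proportional to $w^{r-\one}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Put $\alpha_k=r_k/N$. With maxima over $0\le k\le d$, the function
\[
  G(p)=\sum_k\alpha_kp^{(k)}
  +\int\Bigl(\max_k(x^{(k)}-p^{(k)})-\max_kx^{(k)}\Bigr)P(dx)
\]
is finite and convex. For $p\ne0$, as $t\to\infty$, dominated convergence gives
$G(tp)/t\to\sum_k\alpha_kp^{(k)}-\min_kp^{(k)}>0$. So $G$ has a minimiser.
Ties are null, so its partial derivatives are $\alpha_k-V_P^{(k)}(p)$. This
proves that $h_*$ exists.

Now take any $h,h'$, and let $A=\{k\in[d]:h'^{(k)}<h^{(k)}\}$. Points of
$C_0(h)\setminus\Rect(h')$ have their label set under $h'$ inside $A$.
By~\eqref{eq:mono}, so do the points of $C_k(h)$ for $k\in A$. These sets are
disjoint, so
\[
  P\bigl(\Rect(h)\setminus\Rect(h')\bigr)
  \le\sum_{k\in A}\bigl(V_P^{(k)}(h')-V_P^{(k)}(h)\bigr).
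\]
The reverse difference involves an index set disjoint from $A$. Adding the two
bounds gives
\[
  P\bigl(\Rect(h_r)\,\triangle\,\Rect(h_*)\bigr)
  \le\sum_{k=1}^d\bigl|V_P^{(k)}(h_r)-\alpha_k\bigr|.
\]
By Theorem~\ref{thm:dirichlet}, $V_P^{(k)}(h_r)$ has mean $\alpha_k$ and
variance at most $\alpha_k/(n+2)$. The result follows from
$\sum_{k\ge1}\sqrt{\alpha_k}\le\sqrt{\alpha d}$.
\end{proof}

\subsection{Deterministic symmetric rules}
\label{app:unique}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Sufficiency follows from Theorem~\ref{thm:dirichlet}. For necessity, let
$\rho$ be the logarithm of a deterministic symmetric exact rule, viewed as a
function of the log-residuals.

\emph{Step 1: exactness fixes the leave-one-out counts.}
For each $k$, the function
\[
  Z\longmapsto\#\{i\in[N]:x_i\in C_k(\rho(Z_{-i}))\}-N\alpha_k
\]
is bounded and symmetric, and has mean zero under $P^N$ for every $P$ with a
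density. By Lemma~\ref{lem:complete} it vanishes almost everywhere. So
$r_k=N\alpha_k$ is an integer. It is positive because $V_Q^{(k)}(p)>0$ for
every $p$, and hence $r$ is a quota.

Call $Z$ \emph{regular} if all $d+1$ of these functions vanish at $Z$. In a
regular sample, each $x_i$ has a single label under $\rho(Z_{-i})$, which we
call its leave-one-out label, and label $k$ occurs $r_k$ times.

\emph{Step 2: auxiliary points.}
Draw $y_1,y_2,\ldots$ independently from $Q$. By Fubini's theorem, for almost
every $Z$, almost surely every $N$ of the points
$x_1,\ldots,x_N,y_1,y_2,\ldots$ form a regular sample. The $y_j$ are also
almost surely dense. Fix such a $Z$, for which the last statement of
Lemma~\ref{lem:loo} holds too, and fix such a sequence. Take $\tau$ and
$\bar q$ from that lemma. There is a $\mu>0$ with
\begin{equation}\label{eq:margin}
  x_i^{(\tau_i)}-\bar q^{(\tau_i)}\ge x_i^{(l)}-\bar q^{(l)}+\mu
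  \qquad\text{for all }i\in[N]\text{ and }l\ne\tau_i.
\end{equation}
Keep only the infinitely many $y_j$ with $\|y_j-\bar q\|_\infty<\mu/2$.

Call a label $k$ \emph{cheap} under $p\in\R^d$ if
\[
  p^{(k)}-\bar q^{(k)}<p^{(l)}-\bar q^{(l)}+\mu
  \qquad\text{for all }0\le l\le d.
\]
We need two facts.
\begin{enumerate}
\item[(a)] If $k\in\calL(y_j;p)$, then $k$ is cheap under $p$. Indeed,
$p^{(k)}-p^{(l)}\le y_j^{(k)}-y_j^{(l)}<\bar q^{(k)}-\bar q^{(l)}+\mu$.
\item[(b)] If $\tau_i$ is cheap under $p$, then $\calL(x_i;p)=\{\tau_i\}$. This
follows from~\eqref{eq:margin}.
\end{enumerate}

\emph{Step 3: making the auxiliary points interchangeable.}
Fix a proper subset $I$ of $[N]$. Colour each set $J$ of $n-|I|$ auxiliary
indices by the set of labels that are cheap under $\rho(x_I,y_J)$. This is well
defined because $\rho$ is symmetric, and there are finitely many colours. The
infinite Ramsey theorem gives an infinite subsequence of the $y_j$ on which
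all such $J$ have the same colour. Apply it in turn to each $I$. On the final
subsequence, the set of cheap labels under $\rho(x_I,y_J)$ depends only on
$I$. Denote it by $A_I$.

\emph{Step 4: induction.}
We claim that
\begin{equation}\label{eq:claim}
  \tau_i\in A_I\qquad\text{for all }I\subsetneq[N]\text{ and }
  i\in[N]\setminus I.
\end{equation}
Fix $I$, and assume the claim for all sets of smaller size. Choose $J$ with
$|J|=N-|I|$, and consider the regular sample $(x_I,y_J)$.

For $i\in I$, removing $x_i$ leaves $(x_{I\setminus\{i\}},y_J)$. By induction
$\tau_i\in A_{I\setminus\{i\}}$, so by (b) the leave-one-out label of $x_i$ is
$\tau_i$. The leave-one-out labels of this sample have counts $r$, and so does
$\tau$. The labels of the points $y_j$, $j\in J$, must therefore be the labels
$\tau_i$, $i\notin I$, with multiplicity.

Removing $y_j$ leaves $(x_I,y_{J\setminus\{j\}})$, so by (a) the label of
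$y_j$ belongs to $A_I$. This proves~\eqref{eq:claim} for $I$. When $I$ is
empty the argument does not use the induction hypothesis, so it also covers
the base case.

\emph{Step 5: conclusion.}
Take $I=[N]\setminus\{N\}$ in~\eqref{eq:claim}, and put $X=Z_{-N}$. By (b) and
Lemma~\ref{lem:loo},
\[
  \calL(x_N;\rho(X))=\{\tau_N\}=\calL(x_N;p_r(X))
\]
for almost every $Z$. Integrating over $x_N$ gives $V_Q(\rho(X))=V_Q(p_r(X))$
for almost every $X$. Lemma~\ref{lem:injective} then gives $\rho(X)=p_r(X)$.
\end{proof}

\subsection{Pivotal rules}
\label{app:robbins}

\begin{proof}[Proof of Theorem~\ref{thm:robbins}]
We work in any cell family. Sufficiency, and the formula for the law, follow
from Theorem~\ref{thm:dirichlet}. For necessity, let $\rho\in\calP$ be the
output of a shuffled pivotal rule, and let $\Lambda$ be the common law of
$V_P(\rho)$. Taking $P=Q$ shows that $\Lambda(\Delta)=1$.

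\emph{Step 1: laws that translate the share vector.}
Cells are defined by strict inequalities between continuous functions. So
there are a nonempty open ball $B\subseteq\calP$ and nonempty open balls
$O_0,\ldots,O_K\subseteq\R^d$ with $O_k\subseteq C_k(p)$ for all $p\in B$. Let
$Q_k$ be uniform on $O_k$. For $\theta\in\Delta$ and $\eta>0$ with
$\eta+\sum_{k=1}^K\theta_k<1$, put
\[
  P_{\theta,\eta}=\eta Q+\sum_{k=1}^K\theta_kQ_k
  +\Bigl(1-\eta-\sum_{k=1}^K\theta_k\Bigr)Q_0.
\]
This law has a positive density, and in the coordinates of $\R^K$,
\begin{equation}\label{eq:translate}
  V_{P_{\theta,\eta}}(p)=\theta+\eta V_Q(p)\qquad\text{for }p\in B.
\end{equation}
By Lemma~\ref{lem:injective}, $V_Q(B)$ is open. Choose a continuous
probability density $\varphi$ on $\R^K$ with compact support in $V_Q(B)$. We
claim that for every $p\in\calP$,
\begin{equation}\label{eq:phi}
  \varphi(V_Q(p))
  =\varphi\Bigl(\frac{V_{P_{\theta,\eta}}(p)-\theta}{\eta}\Bigr).
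\end{equation}
For $p\in B$ this is~\eqref{eq:translate}. For $p\notin B$, the left side is
zero because $V_Q$ is injective. If the right side were nonzero,
then~\eqref{eq:translate} would give
$V_{P_{\theta,\eta}}(p)=V_{P_{\theta,\eta}}(q)$ for some $q\in B$,
contradicting Lemma~\ref{lem:injective}.

\emph{Step 2: $\Lambda$ has a polynomial density.}
Evaluate~\eqref{eq:phi} at $\rho$, and take expectations with data drawn from
$P_{\theta,\eta}$:
\[
  F(\theta,\eta):=\E_{P_{\theta,\eta}}\,\varphi(V_Q(\rho))
  =\int\varphi\Bigl(\frac{w-\theta}{\eta}\Bigr)\Lambda(dw).
\]
The expectation integrates a fixed bounded function of $n$ points against
$P_{\theta,\eta}^n$, and $P_{\theta,\eta}$ is affine in $(\theta,\eta)$. So
$F$ is a polynomial of total degree at most $n$. Write
$F=\sum_{j=0}^n\eta^jF_j(\theta)$, with $\deg F_j\le n-j$.

Let $\psi$ be continuous with compact support in $\Delta$. For small $\eta$,
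the identity above holds on the support of $\psi$, and a change of variables
gives
\[
  \sum_{j=0}^n\eta^{j-K}\int\psi F_j\,d\theta
  =\iint\psi(w-\eta z)\,\varphi(z)\,dz\,\Lambda(dw)
  \xrightarrow[\eta\to0]{}\int\psi\,d\Lambda.
\]
The left side is a Laurent polynomial in $\eta$ with a finite limit, so the
limit is its constant term. Since $\Lambda(\Delta)=1$, this forces $n\ge K$.
It also shows that $\Lambda$ has the density $F_K$, a polynomial of degree at
most $n-K$.

\emph{Step 3: identifying the rule.}
As $r$ runs over the quotas, the densities of $\Dir(r)$ are multiples of the
Bernstein basis of the polynomials of degree at most $n-K$. Hence
$\Lambda=\sum_r\pi_r\Dir(r)$ for real numbers $\pi_r$ with sum one.

Let $P$ have a positive density, and let $f$ be a bounded Borel function on
$\R^K$. By Theorem~\ref{thm:dirichlet}, $p_r\in\calP$ almost surely. Extend
$f\circ V_P^{-1}$ by zero outside $V_P(\calP)$. Then
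\[
  \E_Pf(\rho)=\int f\circ V_P^{-1}\,d\Lambda=\sum_r\pi_r\,\E_Pf(p_r).
\]
The function $X\mapsto\E[f(\rho)\mid X]-\sum_r\pi_rf(p_r(X))$ is bounded, and
it is symmetric because the rule is shuffled. By Lemma~\ref{lem:complete} it
vanishes almost everywhere.

Let $f$ run over the indicators of boxes with rational corners. For almost
every $X$, the conditional law of $\rho$ then equals the signed measure
$\sum_r\pi_r\delta_{p_r(X)}$. The points $p_r(X)$ are distinct by
Lemma~\ref{lem:order}, so every $\pi_r$ is nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
\emph{Item 1.}
For an exact rule, let $g_k(x;X)$ be the probability that its shuffled version
puts $x$ in cell $k$, given $X$. Lemma~\ref{lem:complete} gives
$\sum_ig_k(x_i;Z_{-i})=N\alpha_k$ almost everywhere. So there is an $X$ with
$g_k(x;X)\le N\alpha_k$ for almost every $x$. Along a sequence of such $x$
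with $x^{(k)}-\max_{l\ne k}x^{(l)}\to\infty$, bounded convergence gives
$g_k(x;X)\to1$. Thus $N\alpha_k\ge1$.

Conversely, suppose that $N\alpha_k\ge1$ for all $k$. Let $S_{-1}=0$ and
$S_k=N(\alpha_0+\cdots+\alpha_k)$, and let $U$ be uniform on $[0,1)$. Then
$R_k=\lfloor S_k+U\rfloor-\lfloor S_{k-1}+U\rfloor$ defines a random quota
with mean $N\balpha$. The rule $h_R$ is pivotal with shares $\balpha$.

\emph{Item 2.}
If $V\sim\Dir(R)$ given $R$, then
\[
  \E[V\mid R]=\frac RN,\qquad
  \E[VV^\top\mid R]=\frac{RR^\top+\diag(R)}{N(N+1)}.
\]
Taking expectations, with $\E R=N\balpha$, gives the formula. The matrix
$\Cov R$ vanishes exactly when $\pi$ is a point mass.
\end{proof}

\subsection{Optimal transport}
\label{app:ot}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
Over bijections $\tau$, minimising $\sum_i\|x_i-u_{\tau_i}\|^2$ is the same as
maximising $\sum_i\langle u_{\tau_i}-u_0,x_i\rangle$. So item~1 follows from
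Lemma~\ref{lem:loo}. Item~2 is the Dirichlet law with $r=\one$.

For item~3, let $\rho$ be such a rule. As in Step~1 of
Appendix~\ref{app:unique}, almost every $Z$ has each leave-one-out label
exactly once. Fix a label $k$ and a closed ball $B$ with rational centre and
radius. For a sample $X'$ of $n-1$ points, put
\[
  S(X')=\{x\in B:B\subseteq C_k(\rho(x,X'))\}.
\]
If $x,y\in S(X')$, then both have leave-one-out label $k$ in the sample
$(x,y,X')$. By Fubini's theorem, $S(X')$ is null for almost every $X'$. Cells
are open, so every point of a cell lies in such a ball contained in that cell.
Taking the countable union over $k$ and $B$ shows that, for almost every $X$,
every calibration point has at least two labels under $\rho(X)$.

Choose two labels for each point, and regard them as an edge of a multigraph
on $\{0,\ldots,n\}$. A cycle $k_1,\ldots,k_s,k_{s+1}=k_1$ with $s\ge2$, whose
edges come from distinct points $x_{i_1},\ldots,x_{i_s}$, would give
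\[
  \sum_{j=1}^s\langle u_{k_j}-u_{k_{j+1}},x_{i_j}\rangle
  =\sum_{j=1}^s\bigl(\rho^{(k_j)}(X)-\rho^{(k_{j+1})}(X)\bigr)=0.
\]
This is one of finitely many nontrivial linear equations in $X$. So for almost
every $X$ the multigraph is a forest, and it has at most $|A|-1$ edges inside
any nonempty set $A$ of labels. Thus $\rho(X)$ satisfies~\eqref{eq:hall} with
$r=\one$, and uniqueness gives $\rho(X)=p_\one(X)$.
\end{proof}

\end{document}
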